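# On Extracting Near-Maximum Stable Sets in Nearly Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extraction of stable sets from relaxations that are close to exact. Let $G$ be a graph with $n$ vertices and stability number $\alpha$. Suppose that $G$ becomes perfect after the deletion of $k\ge1$ unknown vertices or, more generally, $k$ unknown cliques. We give a randomized algorithm that runs in time $n^{O(\log n)}$ and, with high probability, finds a stable set of size at least $\alpha-O(k\sqrt{\alpha}\log^{5/2}n)$. For each fixed $\epsilon>0$, a stable set of size at least $(1-\epsilon)\alpha$ is found in time $2^{\tilde O(1+k^2/\alpha)}$, whereas the earlier methods known to us are exponential in $k$. The deleted vertices are never identified. The only property used is that every solution of the clique relaxation lies within $\ell_1$-distance $k$ of the stable set polytope. The results follow from a rounding theorem for any linear relaxation in the unit cube that is uniformly close to its integer hull. We also show that, for general set systems, approximate optimal values alone do not suffice.

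**Keywords:** maximum stable sets, perfect graphs, integrality gap, extended formulations, rounding

## 1. Introduction

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. We write $\alpha(G)$ for the largest size of a stable set and $\bar\chi(G)$ for the least number of cliques that cover $V$. Lovász's theta number [17] satisfies
$$\alpha(G)\le\vartheta(G)\le\bar\chi(G).$$
The graph is *perfect* if the outer two numbers agree on every induced subgraph.

Grötschel, Lovász, and Schrijver [14] used $\vartheta$ to find a maximum stable set of a perfect graph in polynomial time. Yıldırım and Fan-Orzechowski [22] showed that a rough solution of the theta problem already identifies a vertex of such a set, and built a practical extraction algorithm on this fact. Recent work includes a rounding scheme for subclasses of perfect graphs [13] and an algorithm based on walk counting [1].

These guarantees require an exact relaxation. The analysis in [22] writes a feasible solution as a convex combination of stable sets, and its authors note that this step fails for imperfect graphs. Yet their algorithm succeeded on test instances that are known to be imperfect. This raises the question of how much imperfection extraction can tolerate.

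We measure imperfection by the *gap* $\gamma(G)$, the largest $\ell_1$-distance from a solution of the clique relaxation to the stable set polytope. The gap is zero exactly for perfect graphs. It is at most $k$ if the deletion of $k$ vertices, or of $k$ cliques, leaves a perfect graph. In every case $\vartheta(G)$ estimates $\alpha(G)$ to within $\gamma(G)$.

Finding a stable set of about that size is harder, because the error can recur at every step of a self-reduction. Fixing $p$ vertices at a time by enumeration gives the ratio $p/(p+\gamma(G))$ in time $n^{O(p)}$. If $k$ unknown vertices are responsible, one can enumerate them. One can also delete each vertex with probability $\epsilon$, which removes them all with probability $\epsilon^k$. All of these methods need time exponential in the gap, or in $k$, to come within a factor $1-\epsilon$ of the optimum.

Our main result is the following (Theorem 4.2). For every graph and every integer $s\ge1$, a randomized algorithm running in time $n^{O(s\log n)}$ finds, with high probability, a stable set of size at least
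$$\alpha(G)-O\Big((\gamma(G)+1)\sqrt{\alpha(G)/s}\,\log^{5/2}n+s\Big).\tag{1}$$
With $s=1$, quasi-polynomial time thus yields $(1-o(1))\alpha(G)$ vertices whenever $\gamma(G)+1=o(\sqrt{\alpha(G)}/\log^{5/2}n)$. The methods above reach only polylogarithmic gaps in quasi-polynomial time. For $s=1$, the running time is polynomial if $G$ has polynomially many maximal cliques.

The bound (1) comes from a theorem that does not refer to graphs (Theorem 4.1). It turns a bound on the distance between a linear relaxation and its integer hull into an algorithm, even if that bound has no constructive proof. The key step is to find a near-optimal solution far from the current one. We first optimize in random directions. If none of them leads far, then averages of these directions, weighted by the dual multipliers, do. Some information beyond optimal values is necessary for general set systems (Example 1).

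Graphs that are a few vertices away from being perfect are studied structurally in [16]. Finding a smallest deletion set is W[2]-hard [15]. Fellows, Jansen, and Rosamond [11] asked whether $\alpha(G)$ can be computed in fixed-parameter time when the deletion set is not given. We obtain an approximation and do not settle that question.

Structural rounding [9] first approximates the deletion set, which our algorithm avoids. Robust algorithms for noisy minor-free graphs appear in [6]. Some restriction on the gap is needed. Under the Unique Games Conjecture, no polynomial-time constant-factor approximation exists for graphs that become bipartite after deleting a small constant fraction of the vertices [5].

Estimation does not imply approximation in general [10]. Bansal's algorithm for discrepancy [4] is the closest precedent we know for making a hereditary existence guarantee constructive. Our proof borrows three known tools: Yannakakis's extended formulation [21], Maurey's sampling argument [18], and the level-one inequality for sign vectors (see [19]).

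Section 2 describes the relaxations. Section 3 shows how to move between near-optimal solutions. Section 4 contains the algorithm and the main theorems, and Section 5 discusses their limits.

### 1.1. Notation

We assume $n\ge2$. The vector of all ones is $e$, the incidence vector of $S$ is $\chi^S$, and $x(S):=\sum_{i\in S}x_i$. The Euclidean norm is $\|\cdot\|$. The neighborhood of a vertex $i$ is $N(i)$, and $N[i]:=N(i)\cup\{i\}$. The subgraph induced by $S$ is $G_S$. The largest weight of a stable set under weights $w$ is $\alpha(G,w)$. The notation $\tilde O$ hides powers of $\log n$.

For $x\in[0,1]^n$, the *rounding* $r(x)\in\{0,1\}^n$ has $r(x)_i=1$ exactly when $x_i>1/2$. We put
$$d(x):=\|x-r(x)\|_1=\sum_i\min\{x_i,1-x_i\}.$$

## 2. Relaxations: Gaps and extended formulations

Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of stable sets. The clique relaxation is
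$$\mathrm{QSTAB}(G):=\{x\ge0:\ x(Q)\le1\text{ for every clique }Q\}.$$
These polytopes coincide if and only if $G$ is perfect [8]. The theta body always lies between them [14].

### 2.1. Gaps

Let $K\subseteq[0,1]^n$ be a polytope that contains a 0/1 vector, and let $K_I:=\mathrm{conv}(K\cap\{0,1\}^n)$. We define
$$\gamma(K):=\max_{x\in K}\ \min_{p\in K_I}\|x-p\|_1,\qquad \gamma(G):=\gamma(\mathrm{QSTAB}(G)).$$
If $\mathrm{STAB}(G)\subseteq K\subseteq\mathrm{QSTAB}(G)$, then $K_I=\mathrm{STAB}(G)$ and $\gamma(K)\le\gamma(G)$.

The *imperfection ratio* $\mathrm{imp}(G)$ is the least $\rho$ such that $\mathrm{QSTAB}(G)\subseteq\rho\,\mathrm{STAB}(G)$ [12].

**Lemma 2.1.** *If $B\subseteq V$ is a union of $k$ cliques and $G_{V\setminus B}$ is perfect, then $\gamma(G)\le k$. Moreover, every graph satisfies $\gamma(G)\le(\mathrm{imp}(G)-1)\alpha(G)$.*

**Proof:** Let $x\in\mathrm{QSTAB}(G)$. Setting the coordinates in $B$ to zero gives a point of $\mathrm{STAB}(G)$ at distance $x(B)\le k$.

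For the second claim, $p:=x/\mathrm{imp}(G)$ lies in $\mathrm{STAB}(G)$, and $\|x-p\|_1=(\mathrm{imp}(G)-1)e^Tp$. □

A relaxation with a small gap estimates the optimal value for every weight vector in $[0,1]^n$. The next example shows that such estimates do not in general allow extraction.

**Example 1.** Let $n$ be even. For $j=0,\dots,n/2$, draw $2^j$ independent uniform subsets of $\{1,\dots,n\}$ of size $n/2-j$. Call these sets generators, and let $\mathcal F$ consist of all their subsets. For $w\in[0,1]^n$, put $h(w):=\max_{S\in\mathcal F}w(S)$.

For an integer $\ell\ge0$, let $\nu(\ell)$ be the expected number of generators of weight at least $\ell$. Removing a random element from a generator lowers its weight by at most one, and there are twice as many generators of the next smaller size. Hence $\nu(\ell-1)\ge2\nu(\ell)$ for $\ell\ge1$.

Let $f(w)$ be the largest $\ell$ with $\nu(\ell)\ge1$, and fix an integer $q\ge1$. Markov's inequality and independence give, respectively,
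$$\Pr[h(w)\ge f(w)+q+1]\le2^{-q},\qquad \Pr[h(w)<f(w)-q]\le\exp(-2^q)\le2^{-q}.$$
Thus the answer $f(w)+q+1$, which does not depend on $\mathcal F$, lies in $[h(w),h(w)+2q+1]$ except with probability $2^{1-q}$.

Fewer than $2^{n/6+1}$ generators have size at least $n/3$. Each contains a fixed set of size at least $n/3$ with probability at most $2^{-n/3}$. Consider an algorithm that makes $p$ queries to $h$, answered adversarially with additive error at most $2q+1$. It finds a member of $\mathcal F$ of size at least $n/3$ with probability at most $p2^{1-q}+2^{1-n/6}$, although the optimum is $n/2$.

### 2.2. Extended formulations

An *extended formulation* of $K$ is a rational system of linear equations and inequalities that defines a polytope projecting onto $K$. For a feasible point $z$ of the system, let $\mathrm{sl}_i(z)\ge0$ be the slack of the $i$th inequality.

Let $h:=\max_{x\in K}g^Tx$, and let $\lambda\ge0$ be optimal dual multipliers of the inequalities. Linear programming duality gives
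$$\sum_i\lambda_i\,\mathrm{sl}_i(z)=h-g^Tx\qquad\text{whenever } z \text{ is feasible and projects to } x.\tag{2}$$

The following construction is essentially due to Yannakakis [21]. See [2] for its algorithmic form. We include a proof because we need it for imperfect graphs.

**Lemma 2.2.** *For every graph $G$, one can construct in time $n^{O(\log n)}$ an extended formulation of a polytope $K(G)$ with $\mathrm{STAB}(G)\subseteq K(G)\subseteq\mathrm{QSTAB}(G)$.*

**Proof:** For a graph with at most one vertex, take the unit cube. Otherwise let $U$ be the set of vertices of degree at least $n/2$. For $i\in U$, define
$$K_i:=\{x:\ x_i=1,\ x_{N(i)}=0,\ x_{V\setminus N[i]}\in K(G_{V\setminus N[i]})\}.$$
Also define
$$K_0:=\{x:\ x_U=0,\ x_{N[i]\setminus U}\in K(G_{N[i]\setminus U})\text{ for all }i\notin U\}.$$
Let $K(G)$ be the convex hull of the union of these polytopes.

We verify the inclusions by induction. The incidence vector of a stable set lies in $K_i$ if the set contains $i\in U$, and in $K_0$ if it avoids $U$.

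Next let $Q$ be a clique. On $K_i$, we have $x(Q)=1$ if $i\in Q$, and $x(Q)=x(Q\setminus N[i])\le1$ otherwise. On $K_0$, the set $Q\setminus U$ is empty or lies in $N[i]\setminus U$ for any one of its vertices $i$. Hence $x(Q)\le1$ there as well.

A convex hull of a union is formulated by multiplying the right-hand sides of each system by a new nonnegative variable, requiring these variables to sum to one, and adding the projections [3]. The construction uses $n$ subgraphs with at most $\lceil n/2\rceil$ vertices each. The number of variables and constraints therefore satisfies $\mathrm{size}(n)\le n\cdot\mathrm{size}(\lceil n/2\rceil)+O(n^2)$, which gives the bound. □

## 3. Properties of near-optimal solutions

We first describe a procedure that searches a polytope for long vectors. Let $C\subseteq[-1,1]^n$ contain the origin and have an extended formulation with at most $m$ inequalities. Fix an integer $s\ge1$ and put
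$$M:=256n^3m,\qquad t:=\lceil4\ln M+4\rceil.$$

The procedure has three steps.

1. Draw independent uniform vectors $g_1,\dots,g_M\in\{-1,1\}^n$. For each $j$, maximize $g_j^Tu$ over $C$. Record a maximizer, the optimal value $h_j$, and optimal dual multipliers $\lambda^j$.
2. For each inequality $i$ with $\mu_i:=\sum_j\lambda^j_i>0$, form the average
$$f_i:=\frac1{\mu_i}\sum_j\lambda^j_i\,g_j.$$
3. For every sum $a$ of at most $s$ vectors $\pm f_i$, with repetitions allowed, record a maximizer of $a^Tu$ over $C$.

Let $\mathcal L$ be the list of recorded maximizers. Computing it takes at most $M+(2m+1)^s$ linear programs. The next proposition says that if $C$ contains a long vector, then $\mathcal L$ contains a vector that is long in one of two norms.

**Proposition 3.1.** *Fix $v\in C$ with $\|v\|\ge1$. Let $W:=\max_{u\in\mathcal L}\|u\|_1$ and $Z:=\max_{u\in\mathcal L}\|u\|$. With probability at least $1/2$,*
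$$Z^2\ \ge\ \min\left\{\frac{\|v\|^2}{6},\ \frac{s\|v\|^4}{4t(2W+1)^2}\right\}.\tag{3}$$

**Proof:** Put $\Sigma:=\frac1M\sum_jg_jg_j^T$. We use three properties of the sample.

- (a) The Frobenius norm of $\Sigma-I$ is at most $1/8$.
- (b) $|\sum_jg_j^Tv|\le M$.
- (c) For any $n$ distinct indices, the average of the corresponding $g_j$ has squared norm at most $t$.

The expected squared Frobenius norm of $\Sigma-I$ is less than $n^2/M$, so (a) fails with probability at most $1/8$. By Chebyshev's inequality, (b) fails with probability at most $n/M\le1/1024$.

For (c), let $Y$ be a sum of $n$ independent signs. Comparison with Gaussian moments gives $\mathbb E\exp(Y^2/4n)\le\sqrt2$. A given average therefore violates (c) with probability at most $2^{n/2}\exp(-nt/4)$. There are at most $M^n$ averages, so (c) fails with probability at most $(\sqrt2\exp(-1))^n<0.28$.

All three properties thus hold with probability at least $1/2$, and we assume them from now on.

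Choose feasible points of the extended formulation that project to $0$ and to $v$. Let $p_i$ and $q_i$ be their respective slacks. By (2),
$$\sum_i\lambda^j_ip_i=h_j,\qquad\sum_i\lambda^j_iq_i=h_j-g_j^Tv.\tag{4}$$
Subtract the second identity from the first, multiply by $g_j$, and average over $j$. This gives
$$\Sigma v=\sum_{i:\,\mu_i>0}\rho_if_i,\qquad\text{where }\rho_i:=\frac{\mu_i(p_i-q_i)}{M}.\tag{5}$$
Since $h_j\le W$, adding the two identities and using (b) gives
$$\sum_i|\rho_i|\le\frac1M\sum_j(2h_j-g_j^Tv)\le R:=2W+1.\tag{6}$$

Call an index $i$ with $\mu_i>0$ *spread* if $\lambda^j_i\le\mu_i/n$ for every $j$. For such an index, $f_i$ is a convex combination of the $g_j$ with coefficients at most $1/n$. It is therefore a convex combination of the averages in (c), so $\|f_i\|^2\le t$.

If $\mu_i>0$ and $i$ is not spread, then $\mu_i<n\lambda^j_i$ for some $j$. By (4),
$$M|\rho_i|\le n\lambda_i^j(p_i+q_i)\le n(2h_j-g_j^Tv)\le3n^2.$$
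Since $\|f_i\|\le\sqrt n$, these indices together contribute a vector of norm at most $3n^{5/2}m/M\le1/8$ to (5).

Let $v'$ be the part of the sum in (5) that comes from spread indices. By (a) and $\|v\|\ge1$, we have $\|v'-v\|\le\|v\|/4$. Hence
$$v^Tv'\ge\tfrac34\|v\|^2,\qquad\|v'\|\le\tfrac54\|v\|.$$

Let $\xi$ equal $\mathrm{sign}(\rho_i)f_i$ with probability $|\rho_i|/R$ for each spread $i$, and zero with the remaining probability. This is well defined by (6), and $\mathbb E\xi=v'/R$. Let $a$ be a sum of $s$ independent copies of $\xi$.

Every outcome $a$ is an objective in Step 3, and $v\in C$. Therefore $a^Tv\le Z\|a\|$. Taking expectations yields
$$\frac{3s\|v\|^2}{4R}\le Z\sqrt{\mathbb E\|a\|^2}\le Z\left(st+\frac{25s^2\|v\|^2}{16R^2}\right)^{1/2}.$$
Thus $Z^2\ge9\|v\|^4/(16tR^2/s+25\|v\|^2)$. Bounding the denominator by twice its larger term gives (3). □

As an aside, scale $C$ so that its longest vector has norm one, take $s=1$, and use $W\le\sqrt n\,Z$. Then (3) approximates the maximum norm over $C$ within a factor $O((nt)^{1/4}+\sqrt t)$. For convex bodies given only by an oracle, the best polynomial-time factor is of order $\sqrt{n/\log n}$ [7].

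We next introduce a measure of fractionality that responds to both norms. Put $L:=\lceil\ln(n+1)\rceil$ and $\psi(y):=(y+1/n)\ln(y+1/n)$. Define
$$\phi(y):=\psi(0)+\psi(1)-\psi(y)-\psi(1-y),\qquad H(x):=\sum_i\phi(x_i).$$
The function $H$ is a smoothed binary entropy. For $x$ and $x+u$ in $[0,1]^n$, let
$$D(x,u):=H(x)+\nabla H(x)^Tu-H(x+u).$$

**Lemma 3.1.** *We have $\|\nabla H(x)\|_\infty\le L$ and $d(x)/2\le H(x)\le L\,d(x)$. Furthermore,*
$$D(x,u)\ge\|u\|^2,\qquad D(x,u)\ge\frac{\|u\|_1^2}{2(d(x)+\|u\|_1+1)}.\tag{7}$$

**Proof:** We have $\phi(0)=\phi(1)=0$ and
$$\phi'(y)=\ln\frac{1-y+1/n}{y+1/n},\qquad-\phi''(y)=\frac1{y+1/n}+\frac1{1-y+1/n}.$$
The bound $|\phi'|\le L$ gives the gradient estimate and the upper bound on $H$. The bound $-\phi''\ge2$ gives the first inequality in (7). It also gives $\phi(y)\ge y(1-y)$, and hence the lower bound on $H$.

Let $d_i:=\min\{x_i,1-x_i\}$. Between $x_i$ and $x_i+u_i$, we have $-\phi''\ge1/(d_i+|u_i|+1/n)$. Therefore
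$$D(x,u)\ge\sum_i\frac{u_i^2}{2(d_i+|u_i|+1/n)}.$$
The Cauchy–Schwarz inequality now gives the second inequality in (7). □

For the rest of this section, let $K\subseteq[0,1]^n$ contain a 0/1 vector and have an extended formulation with fewer than $m$ inequalities. Let $w\in[-1,1]^n$, and let $\gamma$ be a positive integer. We set
$$\kappa:=\frac{1400\,\gamma\,\lceil\sqrt{Lt}\,\rceil}{\lfloor\sqrt s\rfloor},\qquad d^*:=2\kappa^2L^2+s,\qquad\Phi(x):=w^Tx-2\kappa\sqrt{H(x)}.\tag{8}$$

Suppose that $x\in K$ satisfies $d(x)>d^*$, and put $\theta:=\kappa/\sqrt{H(x)}$. Lemma 3.1 gives $\theta\le1/L$, so $\nabla\Phi(x)=w-\theta\nabla H(x)$ has entries in $[-2,2]$. Choose a vector $c$ whose entries are integer multiples of $1/n$ and satisfy $\|c-\nabla\Phi(x)\|_\infty\le1/n$. Then $\|c\|_\infty\le3$.

The moves to solutions that are nearly as good as $x$ for the objective $c$ form the polytope
$$C(x):=\{u:\ x+u\in K,\ \ c^T(x+u)\ge\lfloor c^Tx\rfloor-3\gamma\}.\tag{9}$$
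It contains the origin and has a formulation with at most $m$ inequalities.

Let $\mathcal L(x)$ be the list that the procedure above returns for $C(x)$, together with a maximizer of $g_0^Tu$ over $C(x)$, where $g_0:=2r(x)-e$.

**Proposition 3.2.** *Suppose that $\gamma\ge\gamma(K)$ and that $x\in K$ satisfies $d(x)>d^*$. With probability at least $1/2$, some $u\in\mathcal L(x)$ satisfies $\Phi(x+u)\ge\Phi(x)+2\gamma$.*

**Proof:** Write $d:=d(x)$, and put
$$\sigma:=\sqrt{sd/t},\qquad W_0:=\sqrt{d\sigma}/8.$$
The assumption $d>d^*$ implies $1400\le\sigma\le d$, so $1\le W_0\le d/8$. We first show that, with probability at least $1/2$, some $u\in\mathcal L(x)$ satisfies
$$D(x,u)\ge\sigma/200.\tag{10}$$

Any $u\in C(x)$ with $\|u\|_1\ge W_0$ satisfies (10). Indeed, the last expression in (7) increases with $\|u\|_1$, so
$$D(x,u)\ge\frac{W_0^2}{2(d+W_0+1)}\ge\frac{W_0^2}{3d}=\frac{\sigma}{192}.$$
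We may therefore assume that $g_0^Tu<W_0$ throughout $C(x)$.

There is a point $p\in K_I$ with $\|p-x\|_1\le\gamma$, and it satisfies $c^Tp\ge c^Tx-3\gamma$. Since $p$ is a convex combination of 0/1 vectors in $K$, one of these vectors, say $z$, satisfies the same inequality. Thus $v:=z-x$ lies in $C(x)$. This is the only use of the bound on the gap.

We have
$$\|z-r(x)\|_1=d-g_0^Tv\ge d/2.$$
On each coordinate where $z$ and $r(x)$ differ, $|v_i|\ge1/2$. Hence $\|v\|^2\ge d/8\ge1$.

The vector $v$ does not depend on the sample, so (3) holds with probability at least $1/2$. If $W\ge W_0$ there, we have (10) already. Otherwise $2W+1\le3W_0$, and
$$Z^2\ge\min\left\{\frac d{48},\ \frac{s\,d^2/64}{4t\cdot9d\sigma/64}\right\}=\min\left\{\frac d{48},\frac{\sigma}{36}\right\}\ge\frac{\sigma}{48}.$$
The first inequality in (7) now gives (10).

It remains to estimate $\Phi$. By the concavity of the square root,
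$$\Phi(x+u)-\Phi(x)\ge w^Tu-\theta\big(H(x+u)-H(x)\big)=\nabla\Phi(x)^Tu+\theta D(x,u).$$
For $u\in C(x)$, we have $c^Tu\ge-3\gamma-1$ and $\|u\|_1\le n$. Thus $\nabla\Phi(x)^Tu\ge-3\gamma-2\ge-5\gamma$.

Finally, Lemma 3.1, (8), and (10) give
$$\theta D(x,u)\ge\frac{\kappa}{\sqrt{Ld}}\cdot\frac{\sqrt{sd/t}}{200}=\frac{\kappa\sqrt s}{200\sqrt{Lt}}\ge7\gamma.$$
Adding the last two estimates proves the claim. □

## 4. The algorithm

Algorithm 1 starts from an optimal solution of the relaxation and repeats the step of Proposition 3.2. The iterate may lose objective value, but only in exchange for becoming less fractional.

---

**Algorithm 1** Rounding a Relaxation with a Small Gap

**Require:** an extended formulation of $K\subseteq[0,1]^n$ with fewer than $m$ inequalities, a rational $w\in[-1,1]^n$, and positive integers $\gamma$ and $s$.

1. Compute a maximizer $x^0$ of $w^Tx$ over $K$, and set $x\leftarrow x^0$.
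2. Define $\kappa$, $d^*$, and $\Phi$ by (8), and set $T\leftarrow8\lceil\kappa Ln/\gamma\rceil+8n$.
3. **While** $d(x)>d^*$ and fewer than $T$ iterations have been made:
   - Form $C(x)$ by (9), and compute $\mathcal L(x)$ from a fresh sample.
   - For each $u\in\mathcal L(x)$, evaluate $\Phi(x+u)-\Phi(x)$ with error at most $1/2$.
   - If some computed value is at least $3\gamma/2$, set $x\leftarrow x+u$ for one such $u$.
4. Output $x$ and $r(x)$.

---

**Theorem 4.1.** *Algorithm 1 returns a point $x\in K$ in time $(2m+1)^s$ times a polynomial in $m$ and the input length. Suppose that $K$ contains a 0/1 vector and that $\gamma\ge\gamma(K)$. Then, with probability at least $1-\exp(-n)$, we have $d(x)\le d^*$ and*
$$w^Tr(x)\ \ge\ \max_{y\in K}w^Ty-4\kappa L\sqrt{d(x^0)}-s.\tag{11}$$
*Here $\kappa L=O\big(\gamma\,s^{-1/2}\log^{3/2}n\,\sqrt{\log(nm)}\big)$.*

**Proof:** All iterates lie in $K$. The ratio $\kappa/\gamma$ is $O(\sqrt{Lt})$, so $T$ is polynomial in the input length.

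In terms of $y=x+u$, each linear program has the constraints of $K$ and one more inequality, whose coefficients have $O(\log(n\gamma))$ bits. If we use basic optimal solutions, their encoding lengths are polynomially bounded, uniformly over the iterations. The logarithms and square roots are needed only to polynomially many bits. This proves the time bound.

Every accepted move raises $\Phi$ by at least $\gamma$. On $K$ we have $\Phi\le w^Tx^0$, and Lemma 3.1 gives
$$\Phi(x^0)\ge w^Tx^0-2\kappa\sqrt{L\,d(x^0)}.\tag{12}$$
Hence at most $2\kappa\sqrt{Ln}/\gamma\le T/4$ moves are accepted.

By Proposition 3.2, each iteration accepts a move with conditional probability at least $1/2$. Hoeffding's inequality shows that $T$ iterations contain at most $T/4$ accepted moves with probability at most $\exp(-T/8)\le\exp(-n)$. Outside this event, the loop ends with $d(x)\le d^*$.

In that case either $x=x^0$ or $d(x)\le d^*<d(x^0)$. Therefore
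$$d(x)\le\min\{d(x^0),\,2\kappa^2L^2\}+s\le\kappa L\sqrt{2d(x^0)}+s.$$
Since $w^Tr(x)\ge w^Tx-d(x)\ge\Phi(x^0)-d(x)$, the bound (11) follows from (12). □

For a general relaxation, $r(x)$ is only guaranteed to lie within $\ell_1$-distance $d^*$ of $K$. For stable sets, it is always feasible.

**Theorem 4.2.** *There is a randomized algorithm that, given a graph $G$, rational weights $w\in[0,1]^n$, and an integer $s\ge1$, returns a stable set $S$ in time $n^{O(s\log n)}$ times a polynomial in the encoding length of $w$. With probability at least $1-\exp(-n)$,*
$$w(S)\ \ge\ \alpha(G,w)-O\Big((\gamma(G)+1)\sqrt{\alpha(G)/s}\,\log^{5/2}n+s\Big).$$
*The algorithm does not need to know $\gamma(G)$. If $G$ has polynomially many maximal cliques and $s=1$, it can be implemented in polynomial time, with $\log^2n$ in place of $\log^{5/2}n$.*

**Proof:** Take $K=K(G)$ from Lemma 2.2, so that $\log m=O(\log^2n)$. Every $x\in K$ satisfies $x_i+x_j\le1$ on edges. Hence $r(x)$ is the incidence vector of a stable set.

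Run Algorithm 1 for $\gamma=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, and keep the heaviest stable set found. Since $\gamma(G)\le n$, one of these values satisfies $\gamma(K)\le\gamma\le2(\gamma(G)+1)$.

We have $d(x^0)\le e^Tx^0\le\alpha(G)+\gamma(G)$. If $\gamma(G)\le\alpha(G)$, the claim follows from (11). Otherwise $\gamma(G)\sqrt{\alpha(G)/s}+s\ge\alpha(G)\ge\alpha(G,w)$, and the claim is trivial.

The maximal cliques can be listed in time polynomial in $n$ and their number [20]. If there are polynomially many, take $K=\mathrm{QSTAB}(G)$, for which $\log m=O(\log n)$. □

Increasing $s$ gives an approximation scheme for every value of the gap.

**Corollary 4.1.** *Fix $\epsilon\in(0,1)$. There is a randomized algorithm that always returns a stable set of size at least $(1-\epsilon)\alpha(G)$. With probability at least $1-\exp(-n)$, its running time is*
$$\exp\left(O\Big(\log^2n+\frac{(\gamma(G)+1)^2}{\alpha(G)}\log^7n\Big)\right).$$

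**Proof:** Let $A:=\max\{e^Tx:x\in K(G)\}\ge\alpha(G)$. Try $s=1,2,4,\dots$ in turn. If $s\ge A$, find a maximum stable set by enumerating all sets of at most $s$ vertices. Otherwise run the algorithm of Theorem 4.2 with $w=e$, and stop if $|S|\ge(1-\epsilon)A$. The output is always correct, and stage $s$ takes time $n^{O(s\log n)}$.

Since $d(x^0)\le A$, the bound (11) shows that, with the stated probability, a given stage finds a set with
$$|S|\ge A-b(\gamma(G)+1)\sqrt{A/s}\,\log^{5/2}n-s,$$
where $b$ is an absolute constant. Let $s_1$ be the first stage at which the middle term is at most $\epsilon A/2$ in absolute value. Then
$$s_1=O\big(1+(\gamma(G)+1)^2\log^5n/\alpha(G)\big).$$
If $s_1\le\epsilon A/2$, this stage succeeds with the stated probability. Otherwise $A<2s_1/\epsilon$, and the enumeration is reached at a stage $s=O(s_1)$. □

By Lemma 2.1, both results hold with $k$ in place of $\gamma(G)$ if the deletion of $k$ vertices, or $k$ cliques, makes $G$ perfect. They also hold with $(\mathrm{imp}(G)-1)\alpha(G)$ in place of $\gamma(G)$. Since complements of perfect graphs are perfect, they apply to the maximum clique problem when the deletion of $k$ vertices, or $k$ stable sets, makes $G$ perfect.

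## 5. Concluding remarks

We have shown that a nearly maximum stable set can be extracted in quasi-polynomial time when the gap is smaller than $\sqrt{\alpha(G)}$ by a polylogarithmic factor. The algorithm needs neither the location of the imperfections nor any structural theory of perfect graphs.

The result has several limits. For general graphs the running time is not polynomial, because we use a linear formulation of size $n^{O(\log n)}$. A version of Proposition 3.1 for the semidefinite formulation of the theta body would remove this cost, but we do not have one. We have not implemented the algorithm, and its constants are far from practical.

The gap $\gamma(G)$ refers to all weight vectors. We do not know whether a bound on $\bar\chi-\alpha$ over the unweighted induced subgraphs would suffice. Finally, the factor $\sqrt{\alpha(G)}$ in (1) comes from balancing the two norms in Proposition 3.1, and we have no matching lower bound for graphs.
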